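\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fair}{\textnormal{\textsc{Envy Elimination by Adding Goods}}}

\title{How to Resolve Envy by Adding Goods in One Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the task of making a fixed allocation envy-free by handing out copies of goods from a pool.
For additive, non-negative integer valuations and unlimited supply and budget, Bentert, Bredereck, Deltl, Jain, and Kellerhals (IJCAI 2025) showed how to find a solution, or to establish that there is none, in polynomial time.
We give a shorter proof of their theorem.
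In place of their two-phase construction, we write down the bundles of all agents with one formula, based on the quadratic scoring rule, and verify it with one identity.
The formula also shows that every solvable instance has a solution of pseudo-polynomial size.
\end{abstract}

\section{Introduction}

An allocation of indivisible goods is often already in place by the time anybody asks whether it is fair.
Donations may have been handed out, or a will may have fixed who inherits what.
If nothing can be taken back, one can still compensate the agents with further goods.
\citet{bentert} formalized this task as \fair{}.
Their main theorem says that it is solvable in polynomial time if valuations are additive and non-negative and arbitrarily many copies of each good in the pool may be added.

Having enough goods does not settle the matter.
Agents who value the pool proportionally can be separated by a gap that no combination of goods closes exactly.
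Moreover, goods that satisfy one agent may make another one envious.
We show that, for agents with non-proportional valuations, a single explicit choice of bundles overcomes the second difficulty for all pairs at once.

\paragraph{Related work.}
The proof by \citet{bentert} is the only one of their theorem that we know.
After two lemmas on pairs of agents, it proceeds in two phases.
The first phase treats each class of proportional agents by solving a totally unimodular integer program and realizing its solution through B\'ezout's identity.
The second phase removes the remaining envy one pair at a time.
In each round it constructs two bundles, lets every agent take the one it prefers, and checks that no new envy arises.

\citet{lin} study bounded supply.
For a pool with a single type of good, they express envy-freeness by difference constraints and apply the Bellman--Ford algorithm.
Path computations of this kind also underlie the work of \citet{halpern} on monetary subsidies.

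Our main tool is the quadratic scoring rule of \citet{brier}.
That proper scoring rules yield envy-free allocations of divisible goods is known from the work of \citet{freeman}.
For indivisible goods and no initial allocation, \citet{gorantla} give conditions under which many copies guarantee a complete envy-free allocation.
Closest in technique is the quantitative version of their result by \citet{gagushin}.
They exhibit a fractional allocation in which each agent prefers its own bundle by a margin proportional to the squared distance between normalized valuations, and they use this margin to absorb rounding errors.
We use the same idea.
In the last two works, proportional agents receive identical bundles, which in general does not resolve the envy in an initial allocation.

\paragraph{Our contributions.}
We reprove the theorem of \citet{bentert} at full strength, including the characterization of the solvable instances and the construction of a solution (Section~\ref{sec:unlimited}).
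In our solution, the numbers of copies that agent~$a$ receives are the entries of the vector
\[
	t_a z_a + \lfloor M y_a \rfloor .
\]
Here, $z_a$ consists of B\'ezout coefficients, the integers $t_a$ solve a system of difference constraints, $y_a$ is the quadratic score of $a$'s valuation, and $M$ is a large number.

The difference constraints and the use of B\'ezout coefficients are due to \citet{bentert}.
The simplification comes from the second summand.
It cancels exactly between proportional agents, it outweighs everything else between non-proportional agents, and it makes all numbers of copies non-negative.
We therefore need no two-agent lemmas, no splitting of the coefficients into two bundles, and no sequence of repairs with an invariant to maintain.
The only results we use without proof are the extended Euclidean algorithm and the Bellman--Ford algorithm.
We also cover agents who value the whole pool at zero, a case that the original proof does not discuss.

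As a by-product, we obtain that pseudo-polynomially large supplies and budgets are as good as unlimited ones (Section~\ref{sec:large}).

\section{Preliminaries}

Let $\N=\{0,1,2,\dots\}$.
We write $\one$ for the all-ones vector and $\|\cdot\|$ for the Euclidean norm.
Vectors are rounded entry by entry, and numbers are encoded in binary.

There is a set $A$ of $n$ \emph{agents}, a (multi-)set $P$ of \emph{initial items}, and a set $R$ of $m$ \emph{additional items}.
Agent $a$ has an additive \emph{valuation} $v_a\colon P\cup R\to\N$ and owns an \emph{initial bundle} $\sigma(a)\subseteq P$; these bundles are pairwise disjoint.
We set
\[
	w_a = (v_a(r))_{r\in R}
	\qquad\text{and}\qquad
	\gamma(a,b) = v_a(\sigma(b))-v_a(\sigma(a)),
\]
and call $\gamma(a,b)$ the \emph{envy gap}.
Agent $a$ is \emph{initially envious} if $\gamma(a,b)>0$ for some $b$, and \emph{indifferent} if $w_a=0$.

An \emph{extension} gives each agent $a$ a vector $x_a\in\N^R$, which lists how many copies of each additional item $a$ receives.
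It \emph{resolves envy} if
\begin{equation}\label{eq:ef}
	w_a\cdot(x_a-x_b)\ \ge\ \gamma(a,b)\qquad\text{for all } a,b\in A.
\end{equation}

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\fair{}\\[2pt]
\textbf{Input:} Agents, items, valuations, and initial bundles as above, a \emph{supply} $\#(r)\in\N\cup\{\infty\}$ for every $r\in R$, and a \emph{budget} $k\in\N\cup\{\infty\}$.\\
\textbf{Task:} Find an envy-resolving extension with at most $\#(r)$ copies of each item $r$ and at most $k$ copies in total, or report that there is none.
\end{minipage}}
\end{center}

Condition~\eqref{eq:ef} is unaffected if a valuation is multiplied by a positive number.
For every agent $a$ that is not indifferent, we divide $v_a$, and with it $w_a$ and the gaps $\gamma(a,\cdot)$, by the original value $s_a$ of~$v_a(R)$.
From now on, therefore,
\[
	w_a=0\qquad\text{or}\qquad w_a\cdot\one=1 .
\]
In particular, agents whose valuations on $R$ were positive multiples of each other now have the same vector.

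We use two textbook algorithms; see \citet[Sections 31.2 and 24.4]{clrs}.
Both are deterministic and run in polynomial time.
\begin{description}
	\item[Euclid.]
	Given a rational vector $w\neq0$, the extended Euclidean algorithm (applied after clearing denominators) finds a rational $d>0$ and an integer vector $z$ such that $w/d$ is integral and $w\cdot z=d$.
	\item[Bellman--Ford.]
	Given constraints $t_a-t_b\ge c_{ab}$ in $n$ variables, with integers $c_{ab}$ of absolute value at most~$C$, the Bellman--Ford algorithm either finds an integer solution with all $|t_a|\le nC$ or correctly reports that there is no solution.
\end{description}
We denote by $d_a$ and $z_a$ the output of the first algorithm on $w_a$, and set $z_a=0$ if $a$ is indifferent.
Thus, $w_a=w_b\neq 0$ implies $d_a=d_b$ and $z_a=z_b$.

\section{When Supply and Budget are Unlimited}
\label{sec:unlimited}

We begin with fractional bundles that separate agents with different vectors.
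For each agent $a$, let
\[
	y_a = 2w_a+\bigl(2-\|w_a\|^2\bigr)\one .
\]
Up to an additive constant, this is the payoff vector of the quadratic scoring rule for the forecast~$w_a$.
As $\|w_a\|\le1$, all its entries lie between $1$ and $4$.
The following identity is the standard reason why the rule is strictly proper.

\begin{lemma}\label{lem:score}
	For all agents $a,b$ with $w_a\neq0$, we have $w_a\cdot(y_a-y_b)=\|w_a-w_b\|^2$.
\end{lemma}

\begin{proof}
	Since $w_a\cdot\one=1$, the left side is $2w_a\cdot(w_a-w_b)-\|w_a\|^2+\|w_b\|^2=\|w_a-w_b\|^2$.
\end{proof}

We can now characterize the solvable instances.

\begin{lemma}\label{lem:char}
	With unlimited supply and budget, envy can be resolved if and only if no indifferent agent is initially envious and there are integers $(t_a)_{a\in A}$ with
	\begin{equation}\label{eq:diff}
		t_a-t_b\ \ge\ \lceil \gamma(a,b)/d_a\rceil\qquad\text{whenever } w_a=w_b\neq0 .
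	\end{equation}
\end{lemma}

\begin{proof}
	Suppose that $x$ satisfies~\eqref{eq:ef}.
	If $a$ is indifferent, then \eqref{eq:ef} says that $a$ is not initially envious, and we put $t_a=0$.
	Otherwise, we put $t_a=(w_a/d_a)\cdot x_a$, which is an integer.
	For $w_a=w_b\neq0$, the integer $t_a-t_b=w_a\cdot(x_a-x_b)/d_a$ is at least $\gamma(a,b)/d_a$, so \eqref{eq:diff} holds.

	Conversely, suppose that both conditions hold.
	Let $K$ be the least positive integer that is at least every envy gap and at least the absolute value of every entry of every vector $t_az_a$.
	Let $\delta$ be the minimum of $1$ and the nonzero numbers $\|w_a-w_b\|^2$.
	Set $M=4K/\delta$ and
	\begin{equation}\label{eq:formula}
		x_a = t_az_a+\lfloor My_a\rfloor .
	\end{equation}
	Every entry of $x_a$ is an integer and at least $-K+4K>0$, so $x$ is an extension.
	We check~\eqref{eq:ef} for a pair $a,b$.
	If $w_a=0$, it holds by assumption.
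	If $w_a=w_b\neq0$, then $x_a-x_b=(t_a-t_b)z_a$, and \eqref{eq:diff} gives
	\[
		w_a\cdot(x_a-x_b)=(t_a-t_b)\,d_a\ \ge\ \gamma(a,b).
	\]
	Finally, let $0\neq w_a\neq w_b$.
	In each entry, $x_a-x_b$ differs from $M(y_a-y_b)$ by at most $2K+1\le3K$.
	The entries of $w_a$ are non-negative and sum to one, so Lemma~\ref{lem:score} gives
	\[
		w_a\cdot(x_a-x_b)\ \ge\ M\|w_a-w_b\|^2-3K\ \ge\ K\ \ge\ \gamma(a,b).\qedhere
	\]
\end{proof}

The main theorem follows by evaluating the formula.

\begin{theorem}[\citealp{bentert}]\label{thm:main}
	For additive valuations with values in $\N$, if $k=\infty$ and $\#(r)=\infty$ for all $r\in R$, then one can find an envy-resolving extension, or determine that none exists, in polynomial time.
\end{theorem}

\begin{proof}
	Reject if an indifferent agent is initially envious.
	Otherwise, compute all $d_a$ and $z_a$ and run Bellman--Ford on~\eqref{eq:diff}.
	Reject if there is no solution, and output~\eqref{eq:formula} if there is one.
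	This is correct by Lemma~\ref{lem:char} and its proof.
	Both subroutines run in polynomial time, so $t_a$, $z_a$, and $K$ have polynomial length.
	So do $y_a$, $\delta$, and $M$, because the entries of each nonzero $w_a$ have the common denominator $s_a$.
	Hence, \eqref{eq:formula} can be evaluated in polynomial time.
\end{proof}

The two-agent criteria of \citet{bentert} are special cases of Lemma~\ref{lem:char}.
For two agents with distinct nonzero vectors, \eqref{eq:diff} imposes no restriction.
For two agents with the same nonzero vector, it asks for an integer multiple of $d_a$ in the interval $[\gamma(a,b),-\gamma(b,a)]$.

We also note that the problem itself contains the tasks of both subroutines.
Suppose that two agents have identical valuations, and that the only initial item is held by $b$ and is worth the greatest common divisor of the values in the pool.
Then in every solution, $x_a-x_b$ is a vector of B\'ezout coefficients.
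Suppose instead that the pool consists of one item, of value one to everybody.
Then \eqref{eq:ef} is a system of difference constraints, and its right sides for $a\neq b$ can be arbitrary integers.

\section{When Supply and Budget are Large}
\label{sec:large}

Since the solution is explicit, we can read off how many copies it needs.
Let $V$ be the maximum of $1$ and the values $v_a(P\cup R)$ before scaling.

\begin{proposition}\label{prop:size}
	If envy can be resolved with unlimited supply and budget, then a solution giving each agent at most $17nV^6$ copies of each item can be found in polynomial time.
	Hence, \fair{} is solvable in polynomial time if every supply is at least $17n^2V^6$ and $k\ge17mn^2V^6$.
\end{proposition}

\begin{proof}
	Let $w_a\neq0$.
	As $s_aw_a$ is integral, $s_ad_a=s_aw_a\cdot z_a$ is a positive integer, so $1/d_a\le s_a\le V$.
	The unscaled gaps $s_a\gamma(a,b)$ have absolute value at most $V$.
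	Therefore, so do the gaps $\gamma(a,b)$ and the right sides of~\eqref{eq:diff}, and Bellman--Ford returns a solution with $|t_a|\le nV$.

	Next, we make $z_a$ small.
	The vector $u=w_a/d_a\in\N^R$ satisfies $u\cdot z_a=1$ and $u\cdot\one=1/d_a\le V$.
	Let $r_0$ be the first item with $u(r_0)>0$.
	For each $r\neq r_0$, replace $z_a(r)$ by its remainder modulo $u(r_0)$.
	This changes $u\cdot z_a$ by a multiple of $u(r_0)$, which we undo by adjusting $z_a(r_0)$.
	Afterwards, $0\le z_a(r)<u(r_0)\le V$ for $r\ne r_0$, and
	\[
		|z_a(r_0)|=\frac{\bigl|1-\sum_{r\neq r_0}u(r)z_a(r)\bigr|}{u(r_0)}\ \le\ 1+\sum_{r\neq r_0}u(r)\ \le\ V .
	\]
	The new $z_a$ still satisfies $w_a\cdot z_a=d_a$ and depends only on $w_a$, so we may use it in~\eqref{eq:formula}.
	Indifferent agents have $z_a=0$ and no positive gap, and thus $K\le nV^2$.

	All entries of the vectors $w_a$ are fractions with denominator at most $V$.
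	Two distinct vectors hence differ by at least $V^{-2}$ in some entry, which gives $\delta\ge V^{-4}$ and $M\le4nV^6$.
	Every entry of $x_a$ is therefore at most $K+4M\le17nV^6$.
	Summing over agents and items shows that this extension respects the supplies and the budget in the second claim.
\end{proof}

\section{Conclusion}

With additive, non-negative valuations and unlimited supply and budget, envy can be resolved in one step whenever it can be resolved at all.
Difference constraints settle the comparisons between proportional agents, and a scaled quadratic score settles those between non-proportional agents.

We made no attempt to optimize the bound in Proposition~\ref{prop:size}.
Some lower bound on the supplies is needed unless $\mathrm{P}=\mathrm{NP}$, as the problem with finite supplies is NP-hard already for binary valuations and two additional items \citep{lin}.
What is the smallest supply, in terms of $n$ and $V$, that is always as good as an unlimited one?

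\end{document}
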